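# The Asymptotically Optimal Utility of Differentially Private Top-k Selection from Smooth Score Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, for large $k$, how well the top-$k$ elements of a given histogram can be selected under $(\varepsilon,\delta)$-differential privacy. Scores are counts, a user may contribute to any number of elements, and mechanisms see only the scores. We fix $\varepsilon$, let $\delta\to0$ with $\ln(1/\delta)=o(k/\ln^4k)$, and assume that the rescaled histogram converges locally uniformly to a positive continuous density $h$.

First, if a mechanism that treats ties symmetrically returns a fraction $\sin^2\theta(z)$ of the elements of rescaled score $z$, then in the limit $\int h\,\theta'^2\le1$. This holds even if the mechanism was designed for that histogram. Second, privacy imposes no other constraint on this fraction. We give a framework that reads only the top-$\bar k$ elements and the next score, and is private on every input. Without knowing $h$, it attains the optimal limiting F1 score, output size or (under an integrability condition) Score Ratio for its depth $\bar k$. When $\bar k/k\to\infty$, its F1 score and Score Ratio are also optimal among full domain mechanisms. In this regime, with $\bar k=O(k)$, the LimitDomain and RestrictedGumbel mechanisms return only $o(k)$ elements.

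**KEYWORDS:** Differential privacy, top-k, restricted domain, instance optimality, Fisher information

## 1 INTRODUCTION

Lists of the most visited places, most purchased products or most frequent search terms are among the most common reports on user data. Differential Privacy (DP) [13] is the standard way to protect the users behind them. We study user-level DP, where the score of an element is the number of users who hold it and a user may hold any number of elements.

Reading every score is expensive on a large domain. Durfee and Rogers [12] therefore introduced *restricted domain* mechanisms, which ask the database only for its top-$\bar k$ elements and the next score. Carvalho and Wang [5] proposed a black-box conversion of full domain mechanisms to this setting, so that future mechanisms could be used as they appear. They measure utility by the number of elements returned, the Score Ratio and the F1 score. They also discuss informally which score distributions suit a restricted domain.

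This raises a basic question: *over all mechanisms, present or future, what are the best values of these metrics for a given score distribution and depth $\bar k$?* Known lower bounds do not answer it. They concern worst-case data and lose at least constant factors, and a constant factor in the budget can change an F1 score substantially.

We answer the question for large $k$ and smooth histograms, in the regime stated in the abstract and formalized in Section 3. Scores are measured in units of $\sqrt{2k\ln(1/\delta)}/\varepsilon$, twice the noise scale of the standard top-$k$ mechanism. An output is summarized by its *selection curve*, the fraction of elements returned at each score. A single inequality decides which curves are compatible with privacy.

Our contributions are as follows.

- **Theoretical foundation** (Section 4): The limiting curve $\sin^2\theta$ of every score-based DP mechanism that treats ties symmetrically satisfies $\int h\,\theta'^2\le1$. We assume neither monotonicity nor independent noise.
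- **Constructive framework** (Section 5): One restricted domain algorithm is DP for all inputs and parameters. In the limit it realizes every curve allowed by this inequality, the output size and the depth.
- **Utility analysis** (Section 6): We identify the optimal limit of each of the three metrics, with an integrability condition for the Score Ratio. The framework reaches it without being told the distribution.
- **Applications** (Section 7): We derive closed forms. For example, if the scores are stretched by a large factor $\beta$, the optimal limiting F1 error is of order $\beta^{-2}$, with an explicit constant. The standard Gumbel mechanism has error $\Omega(\beta^{-1})$.

## 2 RELATED WORK

LimitDomain (LD) [12] adds Gumbel noise to the top-$\bar k$ scores and stops at a noisy threshold. RestrictedGumbel (RG) [5] selects with Gumbel noise and then tests the selected elements in order. Both are calibrated by the composition bound of [11], and we compare with them in Section 6.1. The mechanisms of [4, 23] exploit a large gap between consecutive scores, which smooth histograms lack around rank $k$.

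On a known domain of size $d$, Cohen et al. [6] obtain score error $O(\sqrt{k\ln(1/\delta)}\ln d/\varepsilon)$ with high confidence. Bafna and Ullman [2] and Steinke and Ullman [20] prove worst-case lower bounds. Dick, Joseph and Raman [10] give non-matching upper and lower bounds for the top-$k$ missing mass on an unknown domain. Their algorithm reweights individual records, so it lies outside our model.

Exact optimality is known for partition selection when each user holds one element [9, 15]. Harrison and Manurangsi [15] show that, for some parameters, no mechanism is optimal on all datasets once users make two contributions. Their tables of release probabilities, constrained by Rényi divergences, are the closest precedent for our construction. For additive noise, Alghamdi et al. [1] connect asymptotic optimality to Fisher information, and Wei et al. [22] prove high-dimensional optimality of the Gaussian. Our lower bound is not limited to additive noise and holds histogram by histogram.

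We borrow several ideas. The lower bound is a tracing attack in the tradition of [3, 14], combined with group privacy as in [19]. Competing with algorithms that know the data up to relabeling follows [21]. A common noise term that halves the sensitivity of counts appears in [17], and very rapid decay at the edge of a noise distribution appears in [7].

## 3 PRELIMINARIES

A dataset gives a score vector $x\in\mathbb N^d$, with order statistics $x_{(1)}\ge\dots\ge x_{(d)}$. Vectors $x,x'$ are *neighbors* if $x'-x$ or $x-x'$ lies in $\{0,1\}^d$.

**Definition 3.1 (Mechanism).** *A mechanism $\mathcal M$ maps $x$ to a random subset of $[d]$. It is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in O]\le e^\varepsilon\Pr[\mathcal M(x')\in O]+\delta$ for all neighbors and all sets $O$ of outputs. It is **tie-fair** if, for every $x$, the law of $\mathcal M(x)$ is invariant under permutations of elements with equal scores.*

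Randomly relabeling the input, and undoing the relabeling on the output, makes any mechanism tie-fair and preserves DP. Our lower bounds therefore also apply to arbitrary mechanisms on randomly labeled data.

**Asymptotic regime.** Limits are taken as $k\to\infty$, with $\varepsilon>0$ fixed. The data, the mechanism, $d$, $\bar k$ and $\delta$ may depend on $k$. We set
$$L=\ln(1/\delta),\qquad s=\sqrt{2kL}/\varepsilon,\qquad\text{and assume}\quad L\to\infty,\quad L=o(k/\ln^4k).\tag{1}$$
Thus $L=o(s)$, $s=o(k)$ and $s/k=\Theta(L/s)$. "With high probability" means with probability tending to 1.

Let $h$ be positive and continuous on an open interval $I$. Assume that $H(z)=\int_{I\cap(z,\infty)}h$ is finite on $I$ and tends to infinity at the left end of $I$, which models a domain much larger than $k$. Write $t_y=H^{-1}(y)$ for $y>0$.

Given offsets $c=c_k$, the *rescaled score* of $j$ is $z_j=(j-c)/s$. Let $B_j$ be the set of elements of score $j$, and $n_j=|B_j|$.

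**Definition 3.2 (Profile).** *The scores have **profile** $h$ if $\frac1k|\{i:x_i>c+sz\}|\to H(z)$ for all $z\in I$. They are **regular** if, in addition, $n_j=(1+o(1))\frac ks h(z_j)$ uniformly over integers $j$ with $z_j$ in any compact subset of $I$.*

Having profile $h$ implies that
$$(x_{(i)}-c)/s=t_{i/k}+o(1)\quad\text{uniformly for } i/k \text{ in compact subsets of }(0,\infty).\tag{2}$$
For example, if $d/k\to\infty$, the Zipf scores $x_{(i)}=\lfloor\beta s(k/i)^a\rfloor$ with $a,\beta>0$ are regular, with $c=0$ and $H(z)=(\beta/z)^{1/a}$.

**Definition 3.3 (Curve and energy).** *A **curve** is a measurable function $p:I\to[0,1]$, up to null sets. With $\theta=\arcsin\sqrt p$, its **energy** is*
$$\mathcal E(p)=\int_I h(z)\,\theta'(z)^2\,dz$$
*if $\theta$ has a locally absolutely continuous version, and $\infty$ otherwise.*

Where $0<p<1$, the quantity $4\theta'^2=p'^2/(p(1-p))$ is the Fisher information of a coin with bias $p(z)$.

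We write $p_n\to p$ if $\int\phi p_n\to\int\phi p$ for every $\phi\in L^1(I)$. This weak-* topology makes the set of curves compact and metrizable. We fix a metric $\operatorname{dist}$ for it.

For an output $S$, let $\hat p_j=|S\cap B_j|/n_j$, taken to be 0 if $n_j=0$. The *selection curve* $\hat p_S$ equals $\hat p_j$ on $[z_j,z_{j+1})$.

## 4 THEORETICAL RESULTS

This section proves the constraint that privacy places on selection curves. Section 5 shows that it is sharp.

### 4.1 Main Theorem

Let $\mathcal C=\{p:\mathcal E(p)\le1\}$.

**Theorem 1 (Main Theoretical Result).** *Assume (1), and let the scores be regular with profile $h$. For every sequence of tie-fair $(\varepsilon,\delta)$-DP mechanisms, $\operatorname{dist}(\hat p_{\mathcal M(x)},\mathcal C)\to0$ in probability.*

The mechanism may read all scores, return any number of elements and have the sorted vector $x$ built into it.

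The proof adds a small group of users who all hold the same random half of the elements. This creates ties between elements whose scores used to differ. The mechanism cannot favor the formerly higher elements on the new input, so privacy limits how much it favors them on the original one.

### 4.2 Proof of Theorem 1

We first express the energy through test functions. For $g\in C_c^1(I)$, let
$$a_g(p)=-\int g'p,\qquad v_g(p)=\int g^2\,p(1-p)/h .$$
The map $a_g$ is continuous. The map $v_g$ is upper semicontinuous, because weighted $L^2$ norms are weakly lower semicontinuous.

**Lemma 1.** *A curve $p$ lies in $\mathcal C$ if and only if $a_g(p)\le2\sqrt{v_g(p)}$ for all $g\in C^1_c(I)$. In particular, $\mathcal C$ is closed.*

*Proof.* If $p\in\mathcal C$, then $a_g(p)=2\int g\sqrt{p(1-p)}\,\theta'$, and Cauchy–Schwarz gives the inequality.

Conversely, the inequalities for $\pm g$ show that $g\sqrt{p(1-p)/h}\mapsto a_g(p)/2$ is a well-defined linear functional of norm at most 1 on a subspace of $L^2(I)$. Hence $p$ has weak derivative $2\psi\sqrt{p(1-p)/h}$ for some $\psi$ with $\|\psi\|_2\le1$, and $p$ is locally absolutely continuous.

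Clipping $\theta$ to $[\gamma,\pi/2-\gamma]$ gives a Lipschitz function of $p$, whose derivative in $z$ is at most $|\psi|/\sqrt h$ in absolute value. Letting $\gamma\to0$ yields $|\theta(z')-\theta(z)|\le\int_z^{z'}|\psi|/\sqrt h$ for $z<z'$. So $\mathcal E(p)\le1$. □

We use two facts about sampling without replacement. Suppose that a fraction $q$ of $n$ items is marked. Let $q+\xi$ be the marked fraction in a uniformly random subset of size $n'$. Then
$$\operatorname{Var}\xi=q(1-q)\frac{n-n'}{n'(n-1)},\qquad \mathbb E e^{\tau\xi}\le e^{\tau^2/(8n')}\quad(\tau\in\mathbb R).\tag{3}$$
The second bound is due to Hoeffding [16].

**Lemma 2.** *Let $Y=G+\sum_jY_j$ be a sum of $O(s)$ independent centered variables, where $G$ is Gaussian and $\mathbb Ee^{\tau Y_j}\le e^{C\tau^2L/s}$ for all $\tau$ and a constant $C$. Fix $\sigma,y>0$. If $\operatorname{Var}Y\le(\sigma^2+o(1))L$, then*
$$\Pr[Y\ge(y+o(1))L]\le\exp\big(-y^2L/(2\sigma^2)+o(L)\big).$$
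*If $\operatorname{Var}Y=(\sigma^2+o(1))L$, this holds with equality.*

*Proof.* Fix $\tau$. The subgaussian bound gives $\mathbb E|Y_j|^3e^{|\tau Y_j|}=O((L/s)^{3/2})$. By Taylor expansion,
$$\ln\mathbb Ee^{\tau Y}=\tfrac12\tau^2\operatorname{Var}Y+O\big(s(L/s)^{3/2}\big)=\tfrac12\tau^2\operatorname{Var}Y+o(L).$$
Markov's inequality with $\tau=y/\sigma^2$ gives the upper bound.

For equality, use the Gärtner–Ellis theorem [8, Theorem 2.3.6]: if $L^{-1}\ln\mathbb Ee^{\tau Y}\to\sigma^2\tau^2/2$ for all $\tau$, then $L^{-1}\ln\Pr[Y\ge yL]\to-y^2/(2\sigma^2)$ for all $y>0$. Monotonicity in $y$ absorbs the $o(1)$ in the threshold. □

The next lemma is the attack.

**Lemma 3.** *In the setting of Theorem 1, let $S=\mathcal M(x)$. For every $g\in C_c^1(I)$ and $\gamma>0$,*
$$\Pr\Big[a_g(\hat p_S)>2\sqrt{v_g(\hat p_S)}+\gamma\Big]\to0 .$$

*Proof.* Suppose not. The range of $(a_g,v_g)$ is bounded, so $O(L^2)$ squares of side $1/L$ cover it. By pigeonhole and compactness, along a subsequence there are families $\mathcal G$ of outputs such that
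$$\Pr[\mathcal M(x)\in\mathcal G]=e^{-o(L)},\qquad (a_g,v_g)(\hat p_S)\to(a,v)\ \text{ uniformly over }S\in\mathcal G,$$
where $a>2\sqrt v$. Choose $\nu>v$ with $b:=a/(2\sqrt\nu)>1$. Then choose $\eta\in(0,2/b)$ small enough that
$$(1-\eta b/2)^2<1-\eta.\tag{4}$$
Put $r=\lceil\eta L/\varepsilon\rceil=o(s)$, $\sigma^2=8\nu/\varepsilon^2$ and $y=4\sqrt\nu/\varepsilon$. Note that $y^2=2\sigma^2$.

**The test.** Independently for each $j$, choose a uniformly random $V_j\subseteq B_j$ of size $\lfloor n_j/2\rfloor$, and let $A_j=B_j\setminus V_j$. Obtain $x^V$ from $x$ by adding $r$ users who each hold $V=\bigcup_jV_j$. The elements of score $j$ in $x^V$ form the set $C_j=A_j\cup V_{j-r}$.

All sums below range over the $O(s)$ integers $j$ for which $z_j$ lies in a fixed compact subinterval of $I$ whose interior contains the support of $g$. For these $j$, regularity shows that $|A_j|$, $|V_j|$ and $|V_{j-r}|$ are all $(1+o(1))n_j/2=\Theta(s/L)$.

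Write $g_j=g(z_j)$ and $\operatorname{fr}(A)=|S\cap A|/|A|$. Let $G$ be an independent centered Gaussian of variance $8(\nu-v)L/\varepsilon^2$. Define
$$T=G+\sum_jg_j\big(\operatorname{fr}(A_j)-\operatorname{fr}(V_{j-r})\big),\qquad E=\{S\in\mathcal G,\ T\ge yL\}.$$

**On input $x$.** Here $V$ is independent of $S$. Fix $S\in\mathcal G$. Regrouping the terms by original score gives
$$T=\sum_j(g_j-g_{j+r})\hat p_j+G+\sum_j\Big(g_j+g_{j+r}\frac{|A_j|}{|V_j|}\Big)\big(\operatorname{fr}(A_j)-\hat p_j\big).$$
The first sum is $r(a+o(1))=(y\eta b/2+o(1))L$. The terms of the last sum are independent and centered. By (3), they satisfy the hypothesis of Lemma 2 and have total variance
$$\sum_j\frac{(4g_j^2+o(1))\,\hat p_j(1-\hat p_j)}{n_j}=\frac{4s^2}k(v+o(1))=\frac{8L}{\varepsilon^2}(v+o(1)).$$
Together with $G$, the variance is $(\sigma^2+o(1))L$. Applying Lemma 2 to the worst $S\in\mathcal G$ gives
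$$\Pr_{x}[E]\ge\exp\big(-(1-\eta b/2)^2L-o(L)\big).\tag{5}$$

**On input $x^V$.** Condition on $V$ and on the fractions $\bar p_j=\operatorname{fr}(C_j)$. By tie-fairness, the sets $S\cap C_j$ are then independent uniform subsets of their given sizes. So the variables $\xi_j=\operatorname{fr}(A_j)-\bar p_j$ are independent, are centered and obey (3). Moreover,
$$T=G+\sum_jg_j\Big(1+\frac{|A_j|}{|V_{j-r}|}\Big)\xi_j .$$
The sum has variance $8L(\bar v+o(1))/\varepsilon^2$, where $\bar v=\frac1s\sum_jg_j^2\,\bar p_j(1-\bar p_j)/h(z_j)$.

It remains to compare $\bar v$ with $v$. For any fixed signs, (3) shows that $\frac1s\sum_j\pm\xi_j$ is subgaussian with variance parameter $O(1/k)$. A union bound over the signs gives
$$\Pr\Big[\tfrac1s\textstyle\sum_j|\xi_j|>(s/k)^{1/4}\Big]\le2^{O(s)}e^{-\Omega(\sqrt{sk})}=e^{-\omega(L)}.\tag{6}$$
The fractions $\hat p_j$ are still defined by the original sets $B_j$. On the support of $g$ they satisfy
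$$\hat p_j=\tfrac12(\bar p_j+\bar p_{j+r})+O(|\xi_j|+|\xi_{j+r}|)+o(1).$$
The function $q(1-q)$ is concave and Lipschitz, and $g^2/h$ is uniformly continuous. Outside the event in (6), it follows that $v_g(\hat p_S)\ge\bar v-o(1)$.

Thus, apart from that event, $S\in\mathcal G$ can occur only under a conditioning with $\bar v\le v+o(1)$. Under every such conditioning, $T$ is centered with variance at most $(\sigma^2+o(1))L$. Lemma 2 and (6) give
$$\Pr_{x^V}[E]\le e^{-L+o(L)}.\tag{7}$$

**Privacy.** Apply the DP inequality $r$ times for each fixed $(V,G)$, and then average. By (7),
$$\Pr_x[E]\le e^{r\varepsilon}\big(\Pr_{x^V}[E]+r\delta\big)\le e^{-(1-\eta)L+o(L)}.$$
This contradicts (4) and (5). □

*Proof of Theorem 1.* Fix $\zeta>0$. The set $K=\{p:\operatorname{dist}(p,\mathcal C)\ge\zeta\}$ is compact. By Lemma 1, it is covered by the open sets $\{p:a_g(p)>2\sqrt{v_g(p)}+\gamma\}$, and hence by finitely many of them. By Lemma 3, each contains $\hat p_{\mathcal M(x)}$ with probability $o(1)$. □

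## 5 PRACTICAL CONSTRUCTION

We now build a restricted domain mechanism that meets the bound of Theorem 1.

### 5.1 Constructive Framework

The framework spends a small part of its budget to locate a few order statistics. From these it chooses a table of selection probabilities that passes a privacy check. It then flips one coin per element.

Let $k\le\bar k<d$ and $m=1+\lceil(k/L)^{1/8}\rceil$. If $\bar k>k\sqrt m$, first lower $\bar k$ to $\lfloor k\sqrt m\rfloor$. Set
$$\alpha=\frac{\varepsilon}{m(m+1)},\quad w=\Big\lceil\frac1\alpha\ln\frac{6(m+1)}\delta\Big\rceil,\quad\varepsilon_1=\varepsilon-\frac\varepsilon m,\quad\lambda=\frac{2\ln(3/\delta)}{\varepsilon_1},\quad q_0=\frac{\delta}{6e^\varepsilon\bar k}.$$
Let $\rho_j=\lceil j(\bar k+1)/m\rceil$ for $0\le j\le m$, and define
$$\mathsf D(q,q')=q^{1+\lambda}q'^{-\lambda}+(1-q)^{1+\lambda}(1-q')^{-\lambda}-1 .$$

> **Algorithm 1.** Top-$k$ selection from the restricted domain.
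>
> **Input:** The top-$\bar k$ elements with their scores, ties broken arbitrarily, and $x_{(\bar k+1)}$.
> **Output:** A set of at most $k$ elements.
>
> **STEP 1: Locate the scores.** Draw independent $Z_0,\dots,Z_m\in\{-w,\dots,w\}$ with $\Pr[Z_j=z]\propto e^{-\alpha|z|}$. Set $\tilde x_j=x_{(\rho_j)}+Z_j$ for $j\ge1$, and $\tilde x_0=\infty$. Let $\tau_0=\tilde x_m+2w$. For each rank $i\le\bar k$ with $\rho_{j-1}<i\le\rho_j$, let
> $$J_i=[\tilde x_j-2w,\ \tilde x_{j-1}+2w]\cap\tfrac12\mathbb Z.$$
>
> **STEP 2: Choose a table.** A *table* is a map $q:\frac12\mathbb Z\to[q_0,1-q_0]$ that equals $q_0$ for $\tau\le\tau_0$ and is constant for $\tau\ge\tilde x_1$. Write $q_i^-=\min_{J_i}q$ and $q_i^+=\max_{J_i}q$. By any rule that sees the data only through $\tilde x$, choose a table that is *certified*, meaning that
> $$\sum_{i\le\bar k}\ \max_{\tau\in J_i,\ \pm}\mathsf D\big(q(\tau),q(\tau\pm\tfrac12)\big)\le\ln\frac3\delta,\qquad\sum_{i\le\bar k}q_i^+\le\Big(1-\frac1m\Big)k.\tag{8}$$
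>
> **STEP 3: Select.** For each top-$\bar k$ element $e$, let $\tau_e=x_e+Z_0/2$. If $\tau_e>\tau_0$, select $e$ independently with probability $q(\tau_e)$. Return the selected elements, keeping a random $k$ of them if there are more.

The constant table $q_0$ is always certified. A table has $O(x_{(1)}+w)$ free entries, and the constraints (8) are convex in them because $\mathsf D$ is jointly convex.

**Theorem 2 (Constructive Framework).** *For all $\varepsilon>0$, $\delta\in(0,1)$ and $k\le\bar k<d$, and for any rule in STEP 2, Algorithm 1 is tie-fair and $(\varepsilon,\delta)$-DP on the full domain.*

For $\kappa\in[1,\infty]$, define
$$\mathcal C_\kappa=\Big\{p:\ \mathcal E(p)\le1,\quad\int ph\le1,\quad p=0\text{ on }z\le t_\kappa\Big\},$$
dropping the last condition when $\kappa=\infty$. The three conditions express privacy, output size and depth.

**Theorem 3 (Sharpness).** *Assume (1), regular scores and $\bar k/k\to\kappa$. For every $p\in\mathcal C_\kappa$, there is a rule for STEP 2 under which the output of Algorithm 1 satisfies $\hat p_S\to p$ in probability.*

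### 5.2 Proof of Theorem 2

For all values of the noise, $J_i$ contains both $x_{(i)}$ and $x_{(i)}+Z_0/2$. An element $e$ outside the top-$\bar k$ satisfies
$$x_e+Z_0/2\le\tilde x_m+3w/2\le\tau_0-\tfrac12.\tag{9}$$
So the output has the same law as if STEP 3 were applied to all $d$ elements. This proves tie-fairness. For privacy we may ignore the final truncation, which is post-processing.

Let $x'$ be obtained from $x$ by adding a user. With probability at least $1-2(m+1)e^{-\alpha w}\ge1-\delta/3$, all $|Z_j|<w$. For such a vector $Z$, define
$$Z_0'=Z_0-1,\qquad Z_j'=Z_j+x_{(\rho_j)}-x'_{(\rho_j)}\quad(j\ge1).$$
If a user is removed, take $Z_0'=Z_0+1$ instead. The map $Z\mapsto Z'$ is injective and moves each coordinate by at most 1, so $\Pr[Z]\le e^{\varepsilon/m}\Pr[Z']$.

The runs $(x,Z)$ and $(x',Z')$ have the same $\tilde x$, and so use the same table. They satisfy $\tau_e'=\tau_e\pm\frac12$ for every element $e$. By (9), both select only from the top-$\bar k$ of $x$.

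Let $Q,Q'$ be their output laws. Let $P,P'$ be the product laws on these $\bar k$ elements with biases $q(\tau_e)$ and $q(\tau'_e)$. The laws $P,P'$ are within total variation $\bar kq_0$ of $Q,Q'$, respectively. By (8),
$$\mathbb E_P(P/P')^\lambda=\prod_e\big(1+\mathsf D(q(\tau_e),q(\tau_e'))\big)\le3/\delta .$$
Markov's inequality gives $P[P/P'>e^{\varepsilon_1}]\le\delta/3$. For every set $O$ of outputs, therefore,
$$Q(O)\le e^{\varepsilon_1}Q'(O)+\delta/3+(1+e^{\varepsilon_1})\bar kq_0\le e^{\varepsilon_1}Q'(O)+2\delta/3 .$$
Summing over $Z$ and adding the excluded probability $\delta/3$ proves the theorem. □

### 5.3 Proof of Theorem 3

Call $p=\sin^2\theta$ *tame* if $\theta$ is $C^1$ with values in $[0,\pi/2)$, $\mathcal E(p)<1$, $\int ph<1$, and there are $z_-<z_+$ in $I$ such that:

(i) $H(z_-)<\kappa$;

(ii) $\theta$ is zero for $z\le z_-$, positive for $z>z_-$ and constant for $z\ge z_+$;

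(iii) just to the right of $z_-$, $\theta$ is a constant multiple of $\exp(-e^{1/(z-z_-)})$.

We extend tame curves to $\mathbb R$ by constants.

**Lemma 4.** *Every $p\in\mathcal C_\kappa$ is a limit of tame curves in $L^1(h\,dz)$.*

*Proof.* Fix a small $\gamma>0$. Choose $a\in I$ with $H(a)<\kappa$, $\theta(a)<\gamma$ and $\int_{z<a}ph<\gamma$. If $\kappa<\infty$, any $a$ slightly above $t_\kappa$ works. If $\kappa=\infty$, such points exist near the left end of $I$, where $ph$ is integrable and $h$ is not.

Choose $b>a$ with $H(b)<\gamma$, and let
$$\theta_1(z)=(1-\gamma)\big(\theta(\min\{z,b\})-\gamma\big)_+\,\mathbf 1[z\ge a].$$
The curve $\sin^2\theta_1$ has energy and mass strictly below 1. It tends to $p$ in $L^1(h\,dz)$ as $\gamma\to0$, by dominated convergence on $[a,b]$ and the two tail bounds.

The function $\theta_1$ vanishes up to and slightly beyond $a$. Its derivative lies in $L^2$ and has compact support in $I$. So a narrow mollification changes the function, its mass and its energy arbitrarily little.

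Finally, add a small positive multiple of a fixed smooth function that satisfies (ii) and (iii) with $z_-=a$. The strict inequalities persist, and the result is tame. □

**Lemma 5.** *Assume (1), profile $h$ and $\bar k/k\to\kappa$. If $p$ is tame, then*
$$q(\tau)=\max\{q_0,\ p((\tau-c)/s)\}$$
*is a certified table for all large $k$ and all values of the noise. Uniformly in $i$ and the noise, $q_i^\pm=p(t_{i/k})+o(1)$ and $\frac1k\sum_iq_i^+\to\int ph$.*

*Proof.* The parameters satisfy $m\to\infty$, $w=o(s)$ and $\rho_j-\rho_{j-1}=o(k)$. Fix $0<\eta<H(z_+)$ and $H(z_-)<R<\kappa$. By (2), after rescaling:

- for $\eta k\le i\le Rk$, the set $J_i$ lies within $o(1)$ of $t_{i/k}$;
- $\tilde x_1$ and the sets $J_i$ with $i<\eta k$ lie above $t_\eta-o(1)>z_+$;
- $\tau_0$ and the sets $J_i$ with $i>Rk$ lie below $t_R+o(1)<z_-$.

Hence $q$ is a table, the claims about $q_i^\pm$ hold, and the second constraint in (8) is met. Only ranks in $[\eta k,Rk]$ contribute to the first constraint. We will show that, uniformly in $z=(\tau-c)/s$,
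$$\mathsf D\big(q(\tau),q(\tau\pm\tfrac12)\big)\le\frac Lk\big(\theta'(z)^2+o(1)\big).\tag{10}$$
This suffices, because the first sum in (8) is then at most
$$L\Big(\int_\eta^R\theta'(t_y)^2dy+o(1)\Big)=L(\mathcal E(p)+o(1))<\ln(3/\delta).$$

Write $q,q'$ for the two arguments in (10). By Taylor's theorem, for some $\xi$ between them,
$$\mathsf D(q,q')=\frac{\lambda(\lambda+1)}2(q-q')^2\left[\frac{\xi^{\lambda-1}}{q'^\lambda}+\frac{(1-\xi)^{\lambda-1}}{(1-q')^\lambda}\right].$$
We have $\lambda(\lambda+1)/(2s^2)=(1+o(1))L/k$. Since $|q-q'|=O(1/s)$, $\lambda=o(s)$ and $\sup p<1$, the second term in brackets is $(1+o(1))/(1-q')$. Fix a small $\zeta>0$.

*Case $z\ge z_-+\zeta$.* Here $p$ is bounded away from 0, so the first term in brackets is $(1+o(1))/q'$. Also $(q-q')^2=(p(1-p)\theta'^2+o(1))/s^2$. This gives (10).

*Case $z<z_-+\zeta$.* Let $Y=-\ln\max\{q_0,p\}$. By (iii), $|Y'|\le CY\ln^2Y$ almost everywhere below $z_-+2\zeta$, with $C$ independent of $\zeta$ and $k$. Also $Y\le\ln(1/q_0)\le k$ for large $k$. Thus $Y$ changes by a factor $1+o(1)$ over a step of length $1/(2s)$.

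With $Y_0=\ln(1/q')$, this gives
$$|\ln(q/q')|=O(Y_0\ln^2Y_0/s),\qquad\lambda|\ln(q/q')|=o(Y_0),$$
where the second estimate uses $L=o(k/\ln^4k)$. So the bracket is $O(e^{(1+o(1))Y_0})$, while
$$(q-q')^2\le\max\{q,q'\}^2\ln^2(q/q')\le e^{-(2-o(1))Y_0}\,O(Y_0^2\ln^4Y_0/s^2).$$
Therefore $\mathsf D(q,q')=O(e^{-Y_0/2}L/k)$. Taking $\zeta$ small and $k$ large makes $Y_0$ as large as we wish, which proves (10). □

*Proof of Theorem 3.* For any certified table, (8) and Chebyshev's inequality show that truncation occurs with probability at most $m^2/k=o(1)$.

For tame $p$, use the table of Lemma 5 when it is certified, and the constant table otherwise. Given the noise of STEP 1, an element of rescaled score $z$ is selected with probability $p(z)+o(1)$. For $\phi\in C_c(I)$, the integral $\int\phi\,\hat p_S$ before truncation is a sum of $O(k)$ independent terms of size $O(1/k)$, with mean $\int\phi p+o(1)$. Hence $\hat p_S\to p$ in probability. Lemma 4 and a diagonal argument extend this to all of $\mathcal C_\kappa$. □

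## 6 UTILITY ANALYSIS

Identify elements with their ranks, breaking ties arbitrarily. Each metric of [5] has the form $U(S)=\Psi\big(\frac1k\sum_{i\in S}u_i,\ |S|/k\big)$. Its counterpart for curves is $U(p)=\Psi\big(\int uph,\ \int ph\big)$. In the table, $\mu$ is the mean of the true top-$k$ scores.

| Metric | $u_i$ | $u(z)$ | $\Psi(W,N)$ |
|---|---|---|---|
| Number returned, divided by $k$ | $1$ | $1$ | $W$ |
| F1 score | $\mathbf 1[i\le k]$ | $\mathbf 1[z>t_1]$ | $2W/(1+N)$ |
| Score Ratio | $x_{(i)}/\mu$ | $z/\int_0^1t_y\,dy$ | $W$ |

For the number returned, we assume $\kappa<\infty$, since this metric is trivial on the full domain. For the Score Ratio, we assume $c=0$, $\inf I=0$ and $\mu/s\to\int_0^1t_y\,dy<\infty$. This includes Zipf scores with exponent $a<1$. In all three cases, (2) gives
$$\lim_{\eta\to0}\limsup_k\frac1k\sum_{i\le\eta k}u_i=0.\tag{11}$$

The *optimizing rule* for STEP 2 chooses a certified table that maximizes
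$$\Psi\Big(\frac1k\sum_i\hat u_iq_i^-,\ \frac1k\sum_iq_i^+\Big).$$
For the first two metrics, $\hat u_i=u_i$. For the Score Ratio, $\hat u_i=\max\{0,\min J_i\}/\mu\le u_i$, and the rule omits the common factor $1/\mu$, so it depends only on $\tilde x$. The objective is concave, or quasi-concave for F1.

Define
$$\mathrm{OPT}_\kappa(h)=\sup_{p\in\mathcal C_\kappa}U(p).$$

**Theorem 4 (Optimal Utility).** *Assume (1), profile $h$ and $\bar k/k\to\kappa$. Fix one of the three metrics, with its assumptions above, and any $\gamma>0$.*

*(a) Algorithm 1 with the optimizing rule has $U(S)\ge\mathrm{OPT}_\kappa(h)-\gamma$ with high probability.*

*(b) Suppose the scores are regular. Consider any tie-fair $(\varepsilon,\delta)$-DP mechanism that returns at most $k$ elements, all of score at least $x_{(\bar k)}$ if $\kappa<\infty$. It has $U(S)\le\mathrm{OPT}_\kappa(h)+\gamma$ with high probability.*

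*Proof.* (a) The weight $u$ is bounded below $t_1$ and integrable against $h$ above $t_1$. So $U$ is continuous under $L^1(h\,dz)$ convergence of curves. By Lemma 4, some tame $p$ has $U(p)>\mathrm{OPT}_\kappa-\gamma/2$. By Lemma 5 and Fatou's lemma, its table has objective at least $U(p)-o(1)$. The chosen table does at least as well.

Condition on STEP 1. Rank $i$ is selected with some probability $\pi_i\in[q_i^--q_0,\ q_i^+]$. The weights $u_i$ are nonincreasing, and the first $k$ of them sum to $k$. Hence the $q_0$ terms cost at most $q_0\bar k/k=o(1)$. Since $\sum_i\pi_i\le k$, we also have $\sum_iu_i\pi_i\le k$.

The two arguments of $\Psi$ therefore have variances at most $u_1/k$ and $1/k$, which vanish by (11). Truncation has probability $o(1)$. The claim follows because $\Psi$ is continuous, nondecreasing in $W$ and nonincreasing in $N$.

(b) Suppose the claim fails. By Theorem 1 and compactness, along a subsequence there are possible outputs $S_k$ with
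$$U(S_k)>\mathrm{OPT}_\kappa+\gamma,\qquad\hat p_{S_k}\to p\in\mathcal C,\qquad|S_k|/k\to N\le1 .$$
Consider the elements of $S_k$ whose rescaled scores lie in a compact interval $K\subset I$. By regularity, their number and total weight, divided by $k$, tend to $\int_Kph$ and $\int_Kuph$. Thus $\int ph\le N$. If $\kappa<\infty$, then (2) forces $p=0$ below $t_\kappa$. So $p\in\mathcal C_\kappa$.

Now let $K$ increase to $I$. The weight above $K$ vanishes by (11). The weight below $K$ is eventually zero if $\kappa<\infty$. If $\kappa=\infty$, it vanishes because $|S_k|\le k$ and $u$ tends to 0 at the left end of $I$. Hence
$$U(S_k)\to\Psi\Big(\int uph,\ N\Big)\le U(p)\le\mathrm{OPT}_\kappa,$$
a contradiction. □

Regularity cannot be dropped from (b). Raising the top-$k$ scores by a large constant times $L/\varepsilon$ preserves the profile, but lets a stability test release the exact top-$k$ [4, 23].

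### 6.1 Comparison to Previous Work

We calibrate LD and RG by Equation (12) and Section 8.2 of [5]. Under (1), both then add Gumbel noise of scale $(\frac12+o(1))s$.

**Theorem 5.** *In the setting of Theorem 4, with regular scores and $\kappa<\infty$, LD and RG return $o(k)$ elements with high probability. Their utility tends to 0 in probability, whereas $\mathrm{OPT}_\kappa(h)>0$.*

*Proof.* The stopping threshold of LD is at least $x_{(\bar k+1)}+\Omega(sL)$, plus one Gumbel term. Its rescaled value tends to infinity in probability.

For RG, there are $\Theta(k/s)\to\infty$ elements of score $x_{(\bar k+1)}+1$. The largest of their rescaled noisy scores tends to infinity in probability. If the element attaining it is tested, it passes with probability at most $\delta$ [5, Equation (6)]. RG tests elements in decreasing noisy order and halts at the first failure.

So for each fixed $R$, with high probability both mechanisms return only top-$\bar k$ elements whose rescaled noisy score exceeds $R$. By (2), the limiting fraction of such elements tends to 0 as $R\to\infty$. This proves the first claim, and (11) then shows that the utility vanishes. Finally, a small smooth bump $\theta$ supported above $t_1$ gives a curve in $\mathcal C_\kappa$ with positive utility. □

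### 6.2 Choice of the $\bar k$ Parameter

The depth enters the optimum only through the condition that $p$ vanishes below $t_\kappa$. Every tame curve satisfies this for some finite $\kappa$. So for F1 and the Score Ratio, Lemma 4 gives
$$\mathrm{OPT}_\kappa(h)\uparrow\mathrm{OPT}_\infty(h)\qquad\text{as }\kappa\to\infty.$$
For a given profile, depth $O(k)$ comes within any fixed tolerance of the full domain optimum. By Theorem 4, any depth with $\bar k/k\to\infty$ reaches it, however large the domain is.

## 7 APPLICATIONS

We evaluate the characterization in three cases, always under (1) and with regular scores.

**High accuracy.** Stretching the scores by $\beta$ replaces $h$ with $h_\beta(z)=h(z/\beta)/\beta$.

**Corollary 1.** *For the F1 score and $\kappa\in(1,\infty]$, as $\beta\to\infty$,*
$$1-\mathrm{OPT}_\kappa(h_\beta)=\big(3-2\sqrt2+o(1)\big)\,h(t_1)^2/\beta^2 .$$

*Proof.* After a change of variable, the profile is $h$ and the energy bound is $\beta^2$. Let
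$$F=\int_{z<t_1}h\sin^2\theta+\int_{z>t_1}h\cos^2\theta .$$
Then $1-U(p)=F/(1+\int ph)\ge F/2$, with asymptotic equality as $F\to0$. Put $\phi=\min\{\sin,\cos\}$ and $K=\int_0^{\pi/2}\phi=2-\sqrt2$. We use the classical Modica–Mortola argument [18].

For the upper bound, fix $\gamma>0$. Solve $\vartheta'=\phi(\vartheta)+\gamma$ with $\vartheta(0)=\pi/4$, and hold $\vartheta$ constant once it reaches $0$ or $\pi/2$. Then $\int\vartheta'^2=K+\gamma\pi/2$ and $\int\phi(\vartheta)^2\le K$. Take
$$\theta(z)=\vartheta((z-t_1)/\omega),\qquad\omega=h(t_1)(K+2\gamma)/\beta^2 .$$
For large $\beta$, this curve vanishes below $t_\kappa$, has energy below $\beta^2$, and has $F\le(1+o(1))h(t_1)K\omega$. By symmetry, its mass is $1+o(\omega)$. Multiplying $p$ by a factor $1-o(\omega)$ enforces the mass constraint without increasing the energy.

For the lower bound, consider feasible curves with $F\to0$. Every fixed neighborhood $\mathcal N$ of $t_1$ contains points where $\theta\to0$ and points where $\theta\to\pi/2$. By Cauchy–Schwarz,
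$$F\beta^2\ge\Big(\int_{\mathcal N}h\,\phi(\theta)\,|\theta'|\Big)^2\ge\big(\inf_{\mathcal N}h\big)^2(K-o(1))^2 .$$
Let $\gamma\to0$, shrink $\mathcal N$, and note that $K^2/2=3-2\sqrt2$. □

For the Zipf scores of Section 3, the optimal F1 error is therefore asymptotic to $(3-2\sqrt2)/(a\beta)^2$.

In comparison, the full domain Gumbel mechanism with scale $(\frac12+o(1))s$ has limiting F1 error $\Omega(1/\beta)$. Indeed, $\Theta(k/\beta)$ elements lie within distance $s$ on each side of $x_{(k)}$. The noise carries a constant fraction of each group across $x_{(k)}$. Wherever the noisy cutoff falls, one of these two displaced groups is entirely misclassified.

**Separating two score levels.** A harmonic sum of the level sizes takes the place of the usual gap condition.

**Corollary 2.** *Let $a<b$ lie in $I$, with $H(a)\le1$. Consider the task of returning, with high probability, all but $o(k)$ of the elements of rescaled score above $b$ and only $o(k)$ of those below $a$. A tie-fair $(\varepsilon,\delta)$-DP mechanism can do this if and only if*
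$$\sum_{j:\ a\le z_j\le b}\frac1{n_j}\ \ge\ (1-o(1))\,\frac{\pi^2\ln(1/\delta)}{2\varepsilon^2}.$$

*Proof.* By regularity, the condition says that $\int_a^b1/h\ge\pi^2/4$. If the task is possible, Theorem 1 gives a curve in $\mathcal C$ with $\theta(a)=0$ and $\theta(b)=\pi/2$. Cauchy–Schwarz then gives $\pi^2/4\le\int_a^b1/h$.

Conversely, let $\theta$ rise from $0$ to $\pi/2$ on $[a,b]$ with $\theta'\propto1/h$, and keep it constant outside. This curve lies in $\mathcal C_1$, so Theorem 3 applies with $\bar k=k$. □

**When depth cannot help.** Suppose that $x_{(i)}\approx c+\beta s\ln(k/i)$, that is, $H(z)=e^{-z/\beta}$ on $I=\mathbb R$.

**Corollary 3.** *For this profile and the number returned, $\sup_{\kappa<\infty}\mathrm{OPT}_\kappa=\min\{1,4\beta^2\}$.*

*Proof.* Since $H=\beta h$ and $\theta(t_\kappa)=0$, integration by parts gives $\int\theta^2h=2\beta\int\theta\theta'h$. Cauchy–Schwarz yields the Hardy-type bound $\int ph\le\int\theta^2h\le4\beta^2$.

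Conversely, take $\theta=e^{z/(2\beta)}f$ with $f\ge0$ smooth and compactly supported. Then
$$\int\theta^2h=\frac1\beta\int f^2,\qquad\int\theta'^2h=\frac1\beta\int\Big(f'^2+\frac{f^2}{4\beta^2}\Big).$$
A wide, slowly varying $f$ makes their ratio approach $4\beta^2$. Scale $f$ so that the larger of the two equals 1. Translating $f$ far to the left leaves both unchanged and makes $\theta$ uniformly small, so that $\sin^2\theta/\theta^2\to1$. □

Thus, for $\beta<\frac12$, no depth $\bar k=O(k)$ allows nearly $k$ elements to be returned.

## 8 CONCLUSION

For large $k$ and regular histograms, one energy inequality determines the selection curves available to tie-fair, score-based private mechanisms. Restricting the domain adds only a boundary condition. A few noisy order statistics followed by independent coin flips attain the resulting optimum.

The privacy guarantee holds for every input, but the utility results are asymptotic, and we give neither convergence rates nor experiments. The lower bound does not cover mechanisms that inspect individual records or that rely on a bound on each user's contributions. These settings, and the optimal ordering of the returned elements, are not addressed here.
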